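# Barycentric Regression for Convex Order Testing and Its Statistical Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex order says that one distribution arises from another by conditional averaging. The Wasserstein projection distance measures how far a pair of distributions is from satisfying it. Existing finite-sample guarantees for estimating this distance, and for the test built on it, have the order $n^{-1/d}$ of the empirical Wasserstein distance, and their optimality has remained unresolved. We study the problem through barycentric regression, which pairs each source point with a weighted average of the target data. We prove that the residual of these averages estimates the quadratic projection distance at the rate $n^{-2/d}$ for $d\ge5$, and at the rate $n^{-1/2}$ up to logarithms for $d\le4$. This squares the previous rate and requires no density or smoothness. A lower bound matches it up to logarithms, even for the easier task of testing the order. For a general cost exponent $p>1$, the optimal exponent is $1/\max\{2,p,d/2\}$. We also show that Lipschitz regression on the same averages estimates the projection map at the minimax rate.

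## 1 Introduction

The convex order compares the spread of two multivariate distributions. A source $P$ is dominated by a target $Q$ when $P$ is the law of a conditional mean of a $Q$-distributed variable [2]. The order underlies the comparison of experiments and of calibrated predictors [3], and it serves as a training criterion for generative models [4]. Its violation is measured by the Wasserstein distance from $P$ to the distributions dominated by $Q$. This projection distance is also the value of barycentric weak optimal transport (OT), which is used in neural transport solvers and in distribution averaging [5, 6].

**Related work.** Gozlan et al. [7] developed the duality theory of barycentric costs. Alfonsi, Corbetta and Jourdain [8] introduced the empirical projection. Gozlan and Juillet [9] showed that the quadratic projection is realized by a 1-Lipschitz map.

The closest statistical work is that of Kim, Kim, Ruan and Warren [10], who test the convex order using the empirical projection distance. Like [8], they bound its error by the Wasserstein errors of the two empirical measures. In the worst case over distributions on a ball, this gives $n^{-1/\max\{4,d\}}$, with a logarithm at $d=4$. Stability estimates for the projected measure appear in [11, 12], and a central limit theorem is the subject of [13]. To our knowledge, neither a faster uniform rate nor a matching lower bound was known.

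A related approach tests against *Lipschitz* convex functions [4, 14], whose empirical error has order $n^{-2/d}$ in high dimension [4]. This corresponds to the cost exponent $p=1$. For the quadratic cost, such bounds control the *squared* distance, as they do in ordinary OT [15]. Under the null hypothesis they therefore give $n^{-1/d}$ again.

**Our goal and proposed approach.** We ask: *how small a violation of the convex order can be detected from samples, and can a convex program detect it?*

Our starting point is the barycentric regression of Kim, Kong and Kim [1]. They estimate a Lipschitz OT map by computing an unregularized plan and regressing on its barycentric targets. We use this construction for the convex order. The residual of the targets is the test statistic, and their regression fit estimates the projection map. Our contributions are the following.

- ⋄ **A quadratic improvement in rate.** For every $p\ge2$, the empirical projection distance converges at the square of the worst-case $W_p$ rate, up to logarithms.
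- ⋄ **Minimax optimality.** No test or estimator improves on this rate by more than logarithmic factors, for any $d\ge1$ and $p>1$.
- ⋄ **Map estimation without regularity.** The regression fit attains the minimax rate for the quadratic projection map over all distributions on a ball, up to a logarithm at $d=4$.

Section 2 defines the problem and Section 3 describes the method. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Preliminaries

**Convex order.** Write $Pu=\int u\,dP$. We say that $P\preceq Q$ if $Pu\le Qu$ for every convex $u:\mathbb R^d\to\mathbb R$. We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, with empirical measures $P_n$ and $Q_m$. Set $\tilde n=n\wedge m$, and let $\Omega$ be the closed Euclidean unit ball.

**Projection distance and projection map.** Let $\Pi(P,Q)$ be the set of couplings of $P$ and $Q$. For $\Gamma\in\Pi(P,Q)$, let $b_\Gamma(x)=\mathbb E_\Gamma[Y\mid X=x]$. For $1<p<\infty$, define
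$$
D_p(P,Q):=\inf_{\Gamma\in\Pi(P,Q)}\|\mathrm{id}-b_\Gamma\|_{L^p(P)} .
$$
It is known that $D_p(P,Q)=\inf\{W_p(P,R):R\preceq Q\}$ [7, 8]. Thus $D_p(P,Q)=0$ exactly when $P\preceq Q$. Note that $D_p$ is not symmetric.

For $p=2$, the optimal $b_\Gamma$ is unique $P$-almost everywhere and has a 1-Lipschitz version $T_0$ [9]. We call $T_0$ the *projection map*.

**Testing problem.** For a separation $\varepsilon>0$, we test
$$
H_0:\ P\preceq Q\qquad\text{against}\qquad H_1(\varepsilon):\ D_p(P,Q)\ge\varepsilon .
$$

## 3 Barycentric Regression for the Convex Order

### 3.1 Motivation and Idea

Take two samples from the same continuous distribution. A point of the first is typically at distance $n^{-1/d}$ from all points of the second, so every matching has an error of at least that order. A barycentric target can instead average points that surround $X_i$, which lets first-order errors cancel.

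The difficulty is that the targets compete for mass, since each $Y_j$ has total weight $1/m$. We prove that the cancellation can be arranged for all points together, whatever the distribution.

The proof uses duality. A large residual is witnessed by a convex function whose gradient is bounded only *on average* over the data. We remove its steepest tangent planes in dyadic groups. This decomposes the function into pieces, and the steeper a piece is, the fewer data points it affects.

### 3.2 Proposed Estimation Method

**Step 1: Compute the barycentric targets.** Let $\mathcal M_{nm}$ be the nonnegative $n\times m$ matrices with row sums $1/n$ and column sums $1/m$. Solve the convex program of [8],
$$
\hat\gamma\in\operatorname*{arg\,min}_{\gamma\in\mathcal M_{nm}}\ \frac1n\sum_{i=1}^n\Big\|X_i-\sum_{j=1}^m n\gamma_{ij}Y_j\Big\|^p ,
$$
and set
$$
\widetilde Y_i=\sum_{j=1}^m n\hat\gamma_{ij}Y_j,\qquad \widehat D_p=\Big(\frac1n\sum_{i=1}^n\|X_i-\widetilde Y_i\|^p\Big)^{1/p}.
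$$
By strict convexity, repeated source points receive the same target, so $\widehat D_p=D_p(P_n,Q_m)$. For $p=2$ this is a quadratic program and $\widehat D_2$ is the statistic of [10]. We reject $H_0$ when $\widehat D_p$ exceeds the threshold in Corollary 4.2.

**Step 2: Fit the targets by least squares.** For $p=2$, fix a class $\Phi$ of $\lambda$-Lipschitz maps $\Omega\to\mathbb R^d$ over which the following minimum is attained. As in [1], set
$$
\widehat T\in\operatorname*{arg\,min}_{T\in\Phi}\ \frac1n\sum_{i=1}^n\|\widetilde Y_i-T(X_i)\|^2 .
$$

## 4 Theoretical Study: Minimax Optimality

Constants below depend only on $d$ and $p$. Let $\beta=\max\{2,d/2\}$, and define
$$
\kappa_n=\begin{cases}n^{-1/2},&d\le3,\\ n^{-1/2}\log(2n),&d=4,\\ n^{-2/d},&d\ge5,\end{cases}
\qquad
\rho_n=\begin{cases}\kappa_n,&p<\beta,\\ \kappa_n(\log 2n)^{1/p},&p=\beta,\\ n^{-1/p},&p>\beta.\end{cases}
$$
Up to logarithms, $\rho_n=n^{-1/\max\{2,p,d/2\}}$.

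**Theorem 4.1 (Convergence rate of the projection distance).** Let $r\ge p$, and let $P,Q$ have finite $r$-th moments. Then
$$
\big\|\widehat D_p-D_p(P,Q)\big\|_{L^r}\lesssim\sqrt r\,\Big(\rho_n\big\|\max_i\|X_i\|\big\|_{L^r}+\rho_m\big\|\max_j\|Y_j\|\big\|_{L^r}\Big).
$$
In particular, $\mathbb E|\widehat D_p-D_p(P,Q)|\lesssim\rho_{\tilde n}$ for all $P,Q$ on $\Omega$.

For sub-Gaussian distributions, the maxima cost only a factor $\sqrt{\log(2n)}$ or $\sqrt{\log(2m)}$.

**Corollary 4.2 (Test).** There is a constant $C$ with the following property. For $\alpha\in(0,1)$, let $\tau=C\rho_{\tilde n}\sqrt{\log(e/\alpha)}$, and reject $H_0$ when $\widehat D_p>\tau$. For all $P,Q$ on $\Omega$, the error probability is at most $\alpha$ under $H_0$ and under $H_1(3\tau)$.

**Theorem 4.3 (Minimax lower bound).** There is $c>0$ such that the following holds with
$$
\varepsilon=c\max\Big\{\tilde n^{-1/2},\ \tilde n^{-1/p},\ \frac{\tilde n^{-2/d}}{\log^2(2\tilde n)}\Big\}.
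$$
Over distributions on $\Omega$, the worst-case errors of any test under $H_0$ and under $H_1(\varepsilon)$ sum to at least $3/4$. Consequently, every estimator $\widetilde D$ satisfies $\sup_{P,Q}\mathbb E|\widetilde D-D_p(P,Q)|\ge3\varepsilon/16$.

For $p=2$ and $n=m$, the bounds for testing and estimation on $\Omega$ compare as follows.

| Dimension | Bound through $W_2$ [8, 10] | Our upper bound | Our lower bound |
|---|---|---|---|
| $d\le3$ | $n^{-1/4}$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}$ |
| $d=4$ | $n^{-1/4}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{3/2}$ | $n^{-1/2}$ |
| $d\ge5$ | $n^{-1/d}$ | $n^{-2/d}$ | $n^{-2/d}(\log n)^{-2}$ |

For $d\ge5$, the sample size sufficient to detect a violation of size $\varepsilon$ thus falls from order $\varepsilon^{-d}$ to order $\varepsilon^{-d/2}$. The bounds match without logarithms when $p>\beta$, and when $p<2$ and $d\le3$.

**Theorem 4.4 (Minimax rate for the projection map).** Let $p=2$. For all $P,Q$ on $\Omega$,
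$$
\mathbb E\|\widehat T-T_0\|_{L^2(P)}^2\lesssim(1+\lambda)^2\kappa_{\tilde n}+\inf_{T\in\Phi}\|T-T_0\|_{L^2(P)}^2 .
$$
Conversely, every estimator of $T_0$ has worst-case risk at least of order $m^{-1/2}\vee m^{-2/d}$.

The infimum vanishes when $\Phi$ consists of all 1-Lipschitz maps. It is $O(\tilde n^{-2/d})$ for the Lipschitz-constrained networks of [1], after rescaling to the unit cube. For $n=m$, both choices are therefore minimax optimal, up to a logarithm at $d=4$. Unlike in ordinary OT, the Lipschitz property of $T_0$ is automatic, and neither distribution needs a density.

## 5 Conclusion and Discussion

We determined the minimax exponent for testing the convex order and for estimating the projection distance, in every dimension and for every $p>1$. The residual of the barycentric targets attains this exponent, and regression on those targets attains the minimax rate for the quadratic projection map.

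We have not closed the logarithmic gaps in the table. The lower bound for the map involves only the target sample size, so it matches the upper bound when $n\gtrsim m$. The constant in the test threshold is distribution-free but is not optimized, and we report no experiments. A data-driven threshold would be useful in practice.

## A Theoretical Studies

### A.1 Notations, Definitions, and Standard Results

Let $p'=p/(p-1)$, and let $e_1$ be the first coordinate vector. Let $\mathcal C$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$ that vanish somewhere in $\Omega$. They are bounded by $2$ on $\Omega$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. We use four standard facts.

- **(F1)** For $0<\eta\le1$, the class $\mathcal C$ has an $\eta$-net in the supremum norm on $\Omega$ with log-cardinality $\lesssim\eta^{-d/2}$ [16].
- **(F2)** For every $P$ on $\Omega$, $\mathbb EW_2^2(P,P_n)\lesssim\kappa_n$ [17].
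- **(F3)** Suppose $(Z,Y)$ maximizes $\mathbb E\langle Z,Y\rangle$ among couplings of two compactly supported laws, and $\|Z\|\le L$. Then there is a convex $L$-Lipschitz $f$ with $Z\in\partial f(Y)$ almost surely. This follows from Kantorovich duality [18, Chapter 2].
- **(F4)** For finite $A\subset\mathbb R^n$ and $r\ge1$, Hoeffding's inequality and a union bound give
$$\big\|\max_{a\in A}|\langle\sigma,a\rangle|\big\|_{L^r}\lesssim\sqrt{r\log(2|A|)}\,\max_{a\in A}\|a\|.$$

### A.2 Existence, Uniqueness, and Duality of the Projection

The structure in this subsection is essentially that of [7, 9]. We include proofs because we need gradient bounds under *both* marginals.

**Lemma A.1 (Triangle inequality).** For laws with finite $p$-th moments, $D_p(P,R)\le D_p(P,Q)+D_p(Q,R)$.

*Proof.* Glue a coupling of $(P,Q)$ and a coupling of $(Q,R)$ into a Markov chain $X,Y,Z$. Then
$$
X-\mathbb E[Z\mid X]=\big(X-\mathbb E[Y\mid X]\big)+\mathbb E\big[\,Y-\mathbb E[Z\mid Y]\ \big|\ X\big].
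$$
Take $L^p$ norms, apply Jensen's inequality, and minimize over both couplings. ∎

Since $D_p\le W_p$, the lemma also shows that $D_p$ is $W_p$-continuous in both arguments.

For a convex Lipschitz function $f$, define
$$
g_f(x)=\min_y\Big\{f(y)+\frac1p\|x-y\|^p\Big\},
$$
and let $T_f(x)$ be the unique minimizer. The function $g_f$ is convex, and $g_f\le f$. At each $x$ it is touched from above by the differentiable function $f(T_fx)+\|\cdot-T_fx\|^p/p$, so it is differentiable. Together with the first-order condition for $T_fx$, this gives
$$
\nabla g_f(x)=\|x-T_fx\|^{p-2}(x-T_fx)\in\partial f(T_fx). \tag{1}
$$
For $p=2$, $T_f$ is the proximal map of $f$ and is 1-Lipschitz.

**Lemma A.2 (Dual witness).** Let $P,Q$ be supported on $\Omega$, and write $D=D_p(P,Q)$. There is a convex $2^{p-1}$-Lipschitz $f$ such that the optimal barycentric map equals $T_f$ almost everywhere under $P$, and
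$$
\frac{D^p}{p}=Pg_f-Qf,\qquad \|\nabla g_f\|_{L^{p'}(Q)}\le\|\nabla g_f\|_{L^{p'}(P)}=D^{p-1}.
$$
Consequently,
$$
D\le p\,\sup\big\{Pu-Qu:\ u\text{ convex and differentiable},\ \|\nabla u\|_{L^{p'}(P)}\vee\|\nabla u\|_{L^{p'}(Q)}\le1\big\}. \tag{2}
$$

*Proof.* The set $\Pi(P,Q)$ is convex and weakly compact. The map $\Gamma\mapsto b_\Gamma$ is affine and continuous into the weak topology of $L^p(P)$. Hence an optimal $\Gamma$ exists, and $b=b_\Gamma$ is unique by strict convexity.

Let $(X,Y)\sim\Gamma$ and $Z=\|X-b(X)\|^{p-2}(X-b(X))$. Differentiating the objective along segments in $\Pi(P,Q)$ shows that $\Gamma$ maximizes $\mathbb E\langle Z,Y\rangle$, with $Z$ held fixed as a function of $X$. By gluing, every coupling of the law of $Z$ with $Q$ arises from an element of $\Pi(P,Q)$. Thus (F3) gives a convex $2^{p-1}$-Lipschitz $f$ with $Z\in\partial f(Y)$.

Let $f^*$ be the convex conjugate of $f$. Conditioning the identity $f(Y)=\langle Z,Y\rangle-f^*(Z)$ on $X$ gives
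$$
\mathbb E[f(Y)\mid X]=\langle Z,b(X)\rangle-f^*(Z)\le f(b(X))\le\mathbb E[f(Y)\mid X].
$$
Equality holds throughout, so $Z\in\partial f(b(X))$. This is the first-order condition defining $T_f(X)$. Therefore $b(X)=T_f(X)$ and $Z=\nabla g_f(X)$. Taking expectations yields $Pg_f=Qf+D^p/p$ and $\mathbb E\|Z\|^{p'}=D^p$.

Next, monotonicity of $\partial f$ and (1) give
$$
\langle Z-\nabla g_f(Y),\,Y-T_fY\rangle\ge0.
$$
The vector $Y-T_fY$ is a positive multiple of $\nabla g_f(Y)$ unless both vanish. Hence $\|\nabla g_f(Y)\|\le\|Z\|$, which proves the gradient bound under $Q$.

Finally, $g_f\le f$ gives $D^p/p\le Pg_f-Qg_f$. If $D>0$, take $u=g_f/D^{p-1}$ to obtain (2). If $D=0$, take $u=0$. ∎

**Lemma A.3 (Comparison inequalities).** Let $P,Q$ be supported on $\Omega$.

(i) Every differentiable convex $u$ satisfies $Pu-Qu\le\|\nabla u\|_{L^{p'}(P)}D_p(P,Q)$.

(ii) Let $p=2$. For every convex Lipschitz $f$ and every $\Gamma\in\Pi(P,Q)$,
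$$
\|\mathrm{id}-b_\Gamma\|_{L^2(P)}^2\ge2(Pg_f-Qf)+\|b_\Gamma-T_f\|_{L^2(P)}^2 .
$$
In particular, if $Q=(T_f)_\#P$, then $T_f$ is the projection map.

*Proof.* For (i), Jensen's inequality and convexity give
$$
Qu\ge P(u\circ b_\Gamma)\ge Pu+P\langle\nabla u,b_\Gamma-\mathrm{id}\rangle.
$$
Apply Hölder's inequality and minimize over $\Gamma$.

For (ii), strong convexity gives
$$
f(y)+\tfrac12\|x-y\|^2\ge g_f(x)+\tfrac12\|y-T_fx\|^2.
$$
Put $y=b_\Gamma(x)$, integrate, and use $P(f\circ b_\Gamma)\le Qf$. If $Q=(T_f)_\#P$, then $2(Pg_f-Qf)=\|\mathrm{id}-T_f\|_{L^2(P)}^2$, so the plan induced by $T_f$ is optimal. ∎

### A.3 Proofs

#### Technical Lemmas

For the next two lemmas, fix arbitrary points $x_1,\dots,x_{2n}\in\Omega$, and write
$$
S(v)=\sum_{i=1}^n\sigma_i\big(v(x_i)-v(x_{n+i})\big).
$$

**Lemma A.4 (Sparse differences of convex functions).** For an integer $s\ge1$, let $Z_s$ be the supremum of $|S(w)|$ over those $w\in\mathcal C-\mathcal C$ for which $w(x_i)\ne0$ for at most $s$ indices. Then $\|Z_s\|_{L^r}\lesssim\sqrt r\,s\kappa_s$ for all $r\ge1$.

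The set of nonzero indices may depend on $w$. We avoid a union bound over these sets by thresholding the nets.

*Proof.* By (F1), for each $k\ge0$ the class $\mathcal C-\mathcal C$ has a $2^{-k}$-net $\mathcal N_k$ with $\log(2|\mathcal N_k|)\lesssim2^{kd/2}$. Given $w$, choose $v\in\mathcal N_k$ within $2^{-k}$ of $w$, and set
$$
w^{(k)}=\operatorname{sign}(v)\,(|v|-2^{-k})_+,\qquad w^{(-1)}=0 .
$$
For every $k\ge-1$, the function $w^{(k)}$ vanishes wherever $w$ does, and $|w^{(k)}-w|\le2^{1-k}$ on $\Omega$.

The increment $w^{(k)}-w^{(k-1)}$ is therefore bounded by $6\cdot2^{-k}$ and is nonzero at no more than $s$ indices. Its coefficient vector in $S$ has Euclidean norm $\lesssim2^{-k}\sqrt s$. As $w$ varies, the increment ranges over at most $\exp(C2^{kd/2})$ functions. Also $|S(w-w^{(K)})|\le s\,2^{1-K}$ for every $K\ge0$. By (F4),
$$
\|Z_s\|_{L^r}\lesssim\sqrt{rs}\sum_{k=0}^K2^{k(d/4-1)}+s\,2^{-K}.
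$$
Choose $2^K\asymp s^{2/d}$. The right side is then $\lesssim\sqrt r$ times $\sqrt s$, $\sqrt s\log(2s)$ or $s^{1-2/d}$, for $d\le3$, $d=4$ or $d\ge5$, respectively. ∎

The next lemma is the main step. Its decomposition is a convex version of the Lipschitz truncation used for Sobolev functions [19].

**Lemma A.5 (Convex functions with a gradient budget).** Let $\mathcal U$ be the class of differentiable convex functions with $\sum_{i=1}^{2n}\|\nabla u(x_i)\|^{p'}\le2n$. For all $r\ge p$,
$$
\Big\|\sup_{u\in\mathcal U}|S(u)|\Big\|_{L^r}\lesssim\sqrt r\,n\rho_n .
$$

*Proof.* Fix $u\in\mathcal U$. Rank the points by decreasing gradient norm, and call these norms $a_1\ge\dots\ge a_{2n}$. Adding a constant does not change $S(u)$, so assume that $u$ vanishes at the point of rank $2n$.

Let $J=\lfloor\log_2(2n)\rfloor$. For $0\le j\le J$, let $u_j$ be the maximum of the tangent planes of $u$ at the points of rank at least $2^j$. Set $u_{J+1}=0$.

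For $j\le J$, the function $u_j$ is convex and $a_{2^j}$-Lipschitz. It agrees with $u$ at every point of rank at least $2^j$, and in particular it vanishes at the last point. Hence $u_j$ and $u_{j+1}$ both belong to $a_{2^j}\mathcal C$. Their difference vanishes at all points of rank at least $2^{j+1}$; for $j=J$ there are no such points. Since $u_0=u$ at all the points,
$$
|S(u)|\le\sum_{j=0}^J|S(u_j-u_{j+1})|\le\sum_{j=0}^Ja_{2^j}Z_{2^{j+1}} .
$$

Monotonicity of the $a_i$ gives $\sum_j2^ja_{2^j}^{p'}\le2\sum_ia_i^{p'}\le4n$. By Hölder's inequality,
$$
\sup_{u\in\mathcal U}|S(u)|\le(4n)^{1/p'}\Big(\sum_{j=0}^J2^{-j(p-1)}Z_{2^{j+1}}^p\Big)^{1/p}.
$$
Minkowski's inequality in $L^{r/p}$ and Lemma A.4 now give
$$
\Big\|\sup_{u\in\mathcal U}|S(u)|\Big\|_{L^r}\lesssim\sqrt r\,n\Big(\frac1n\sum_{j=0}^J2^j\kappa_{2^j}^p\Big)^{1/p}.
$$
The $j$-th summand has order $2^{j(1-p/\beta)}$, multiplied by $(j+1)^p$ if $d=4$. The sum is therefore $\lesssim n\kappa_n^p$ if $p<\beta$, $\lesssim n\kappa_n^p\log(2n)$ if $p=\beta$, and $\lesssim1$ if $p>\beta$. In each case it is $\lesssim n\rho_n^p$. ∎

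**Lemma A.6 (Empirical measures are nearly ordered in both directions).** If $r\ge p$ and $P$ has a finite $r$-th moment, then
$$
\|D_p(P_n,P)\|_{L^r}\vee\|D_p(P,P_n)\|_{L^r}\lesssim\sqrt r\,\rho_n\big\|\max_i\|X_i\|\big\|_{L^r}.
$$

*Proof.* Let $\mathcal X=(X_i)$, and let $\mathcal X'=(X_i')$ be an independent copy with empirical measure $P_n'$. Let $R$ be the largest norm among the $2n$ points.

Rescale the points into $\Omega$ and apply (2). If $R>0$, this gives
$$
D_p(P_n,P_n')\le\frac{pR}{n}\sup_{u\in\mathcal U}\sum_{i=1}^n\big(u(X_i/R)-u(X_i'/R)\big),
$$
where $\mathcal U$ is the class of Lemma A.5 for the rescaled pooled sample. If $R=0$, the distance is zero.

Swapping $X_i$ with $X_i'$ preserves $R$, $\mathcal U$ and the joint law of the samples. We may therefore insert independent signs into the sum. Conditioning on the points and applying Lemma A.5 gives
$$
\|D_p(P_n,P_n')\|_{L^r}\lesssim\sqrt r\,\rho_n\|R\|_{L^r}. \tag{3}
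$$

To remove the second sample, choose an optimal matrix $\hat\gamma$ for $(P_n,P_n')$ measurably. Draw $(I,I')\sim\hat\gamma$, and put
$$
X=X_I,\qquad Y=X'_{I'},\qquad \widetilde Y=\mathbb E[Y\mid I,\mathcal X,\mathcal X'].
$$
Given $\mathcal X$, the pair $(X,Y)$ is a coupling of $P_n$ and $P$. Moreover, $\mathbb E[Y\mid X,\mathcal X]=\mathbb E[\widetilde Y\mid X,\mathcal X]$. By Jensen's inequality,
$$
D_p^p(P_n,P)\le\mathbb E\big[\|X-\widetilde Y\|^p\mid\mathcal X\big]=\mathbb E\big[D_p^p(P_n,P_n')\mid\mathcal X\big].
$$
Conditioning on $\mathcal X'$ instead gives $D_p^p(P,P_n')\le\mathbb E[D_p^p(P_n,P_n')\mid\mathcal X']$. Take $L^{r/p}$ norms, and use (3) and $\|R\|_{L^r}\le2\|\max_i\|X_i\|\|_{L^r}$. ∎

The lower bound uses moment matching [20], which was applied to tests of cone constraints in [21]. Here one prior must satisfy the order in every local cell. The other must violate it strongly enough to be detected by a single globally convex function.

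**Lemma A.7 (One-sided moment matching).** For every integer $L\ge1$, there are probability measures $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,1]$ with equal moments up to order $L$, such that
$$
\int(4t+t_+)\,d\nu_1(t)\ge\frac1{800L^2}.
$$

*Proof.* Let $A=100$. Take the $L+3$ nodes $1,0,-1$ and $z_j=-Aj^2$ for $1\le j\le L$. Give each node $z$ the weight
$$
w(z)=\frac{A^L(L!)^2}{\prod_{z'\ne z}(z-z')}.
$$
These are rescaled divided-difference weights, so they annihilate all polynomials of degree at most $L+1$. Direct computation gives
$$
w(0)=-1,\qquad w(-1)>0,\qquad w(1)=\frac12\prod_{j=1}^L\Big(1+\frac1{Aj^2}\Big)^{-1}\ge\frac12e^{-\pi^2/600}>0.49 .
$$
Using $\prod_{l\ne j}|j^2-l^2|=(L-j)!\,(L+j)!/(2j^2)$, we also obtain
$$
|w(z_j)|=\frac{2(L!)^2}{(L-j)!\,(L+j)!\,(A^2j^4-1)}\le\frac3{A^2j^4}.
$$

The positive and negative parts of $w$ have the same mass $W\in[1,2]$. Normalize them to probability measures $\mu_1$ and $\mu_0$, respectively. These have equal moments up to order $L$, and $\mu_0$ is supported on $z\le0$. Their common mean is at least
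$$
-\frac1W\sum_{j\ge1}\frac3{Aj^2}\ge-\frac{0.05}{W}.
$$
Hence $\int(4z+z_+)\,d\mu_1\ge(0.49-0.2)/W\ge1/8$. Divide the nodes by $AL^2$ to obtain $\nu_0$ and $\nu_1$. ∎

#### Proof of Theorem 4.1 and Corollary 4.2

Applying Lemma A.1 in both directions gives
$$
-D_p(P,P_n)-D_p(Q_m,Q)\le\widehat D_p-D_p(P,Q)\le D_p(P_n,P)+D_p(Q,Q_m).
$$
Lemma A.6 bounds all four terms. Since $\rho_n+\rho_m\lesssim\rho_{\tilde n}$, the theorem follows.

For distributions on $\Omega$, apply Markov's inequality with $r=p\vee\log(1/\alpha)$. For a sufficiently large $C$, it gives $\mathbb P(|\widehat D_p-D_p(P,Q)|>\tau)\le e^{-r}\le\alpha$. This bounds both testing errors. ∎

#### Proof of Theorem 4.3

Write $N=\tilde n$. We prove the bound separately for each term in the maximum. In each construction, the distribution with the larger sample is the same under both hypotheses, so only the $N$ other observations carry information.

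*The term $N^{-1/2}$.* Under the null, let $P=Q$ be uniform on $\{\pm e_1\}$. Under the alternative, change the masses of the distribution with the smaller sample to $(1\pm a)/2$, where $a=1/(4\sqrt N)$. The means then differ by $a$, so $D_p\ge a$. By Pinsker's inequality, the total variation distance between the experiments is at most $\sqrt{Na^2/2}<1/4$.

*The term $N^{-1/p}$.* Let $R=(1-a)\delta_0+a\delta_{e_1}$ with $a=1/(4N)$. The alternative $(P,Q)=(R,\delta_0)$ has $D_p=a^{1/p}$. Use the null $(\delta_0,\delta_0)$ if $n\le m$, and $(R,R)$ otherwise. The total variation distance is at most $Na=1/4$.

*The term $N^{-2/d}/\log^2(2N)$.* For bounded $N$ this follows from the first case by decreasing $c$, so assume that $N$ is large. Choose $c_1,\dots,c_N$ in the ball of radius $1/2$, at pairwise distances at least $3\eta$, where $\eta\asymp N^{-1/d}$ and $\eta\le1/2$. For $t\in[-1,1]^N$, define
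$$
R_t=\frac1N\sum_{i=1}^N\Big[\frac{1+t_i}4\big(\delta_{c_i+\eta e_1}+\delta_{c_i-\eta e_1}\big)+\frac{1-t_i}2\,\delta_{c_i}\Big].
$$
Take $(P,Q)=(R_t,R_0)$ if $n\le m$, and $(P,Q)=(R_0,R_{-t})$ otherwise. In either case,
$$
Pu-Qu=\frac1{2N}\sum_{i=1}^Nt_i\Big[\frac{u(c_i+\eta e_1)+u(c_i-\eta e_1)}2-u(c_i)\Big]. \tag{4}
$$
The brackets are nonnegative for convex $u$. Hence $P\preceq Q$ whenever all $t_i\le0$.

For general $t$, consider
$$
u(x)=\frac{\|x\|^2}2-\frac{\eta^2}8\sum_{i:\,t_i>0}\Big(1-\frac{\|x-c_i\|^2}{\eta^2}\Big)_+^2 .
$$
The bumps have disjoint supports, and $u$ is continuously differentiable. Inside a bump, with $z=(x-c_i)/\eta$, its Hessian is
$$
I+\tfrac12(1-\|z\|^2)I-zz^\top,
$$
which is positive semidefinite. Elsewhere its Hessian is $I$. Thus $u$ is convex, and $\|\nabla u\|\le2$ on $\Omega$.

The $i$-th bracket in (4) equals $\eta^2/2+(\eta^2/8)\mathbf 1\{t_i>0\}$. Lemma A.3(i) therefore gives
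$$
D_p(P,Q)\ge\frac{\eta^2}{32N}\sum_{i=1}^N\big(4t_i+(t_i)_+\big). \tag{5}
$$

Let $L=\lceil\log_2N\rceil+4$. Draw the $t_i$ independently from $\nu_0$ or from $\nu_1$ of Lemma A.7. The first prior always satisfies $H_0$. Under the second, Chebyshev's inequality and (5) give
$$
D_p(P,Q)\ge\frac{\eta^2}{32\cdot1600L^2}\gtrsim\frac{N^{-2/d}}{\log^2(2N)},
$$
except with probability $O(L^4/N)$. This probability is at most $1/16$ for large $N$.

It remains to compare the two mixtures. Each informative observation falls in a uniformly random cell $i$, independently of $t$. Given the cell labels, the likelihood factors over cells. The $i$-th factor is a polynomial in $t_i$ whose degree is at most the number of observations in that cell. The conditional mixtures thus coincide whenever every cell has at most $L$ observations. Their total variation distance is consequently at most
$$
N\binom N{L+1}N^{-(L+1)}\le\frac N{(L+1)!}\le N2^{-L}\le\frac1{16}.
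$$
The two worst-case errors of any test therefore sum to at least $7/8$.

Finally, an estimator $\widetilde D$ defines the test $\mathbf 1\{\widetilde D\ge\varepsilon/2\}$. One of its two worst-case errors is at least $3/8$, and an error forces $|\widetilde D-D_p|\ge\varepsilon/2$. This proves the estimation bound. ∎

#### Proof of Theorem 4.4

*Upper bound.* We follow the argument of [1], replacing the OT stability bound of [22] by Lemma A.3(ii).

Let $f$ and $\hat f$ be the functions from Lemma A.2 for $(P,Q)$ and $(P_n,Q_m)$. Write $D=D_2(P,Q)$, take $T_0=T_f$, and set
$$
\Delta^2=\frac1n\sum_{i=1}^n\|\widetilde Y_i-T_0(X_i)\|^2.
$$
Lemma A.3(ii), applied to the empirical plan and to $f$, gives
$$
\Delta^2\le\widehat D_2^2-2(P_ng_f-Q_mf).
$$
The subtracted term has expectation $D^2$, so $\mathbb E\Delta^2\le\mathbb E\widehat D_2^2-D^2$.

The same lemma, applied to the population plan and to $\hat f$, gives $D^2\ge2(Pg_{\hat f}-Q\hat f)$. Hence
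$$
\widehat D_2^2-D^2\le2(P_n-P)g_{\hat f}+2(Q-Q_m)\hat f .
$$
Both $\hat f$ and $g_{\hat f}$ are convex and 2-Lipschitz, so they lie in $2\mathcal C$ up to additive constants. Symmetrization and Lemma A.4 with $s=2n$ give
$$
\mathbb E\sup_{u\in\mathcal C}|(P_n-P)u|\lesssim\kappa_n,
$$
and likewise for $Q_m$. Therefore $\mathbb E\Delta^2\lesssim\kappa_{\tilde n}$.

For any fixed $T\in\Phi$, least-squares optimality and the triangle inequality give
$$
\|\widehat T-T_0\|_{L^2(P_n)}\le\|T-T_0\|_{L^2(P_n)}+2\Delta .
$$
The map $\widehat T-T_0$ is $(1+\lambda)$-Lipschitz. Integrating over an optimal coupling of $P$ and $P_n$ yields
$$
\|\widehat T-T_0\|_{L^2(P)}\le\|\widehat T-T_0\|_{L^2(P_n)}+(1+\lambda)W_2(P,P_n).
$$
Square, take expectations, apply (F2), and minimize over $T\in\Phi$.

*The lower bound $m^{-1/2}$.* Let $a=1/(8\sqrt m)$, and define
$$
P=(\tfrac12-a)(\delta_{-e_1}+\delta_{e_1})+2a\,\delta_0,\qquad f_\pm(y)=\tfrac12\big|y_1\mp\tfrac12\big| .
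$$
Both maps $T_{f_\pm}$ send $e_1$ to $e_1/2$ and $-e_1$ to $-e_1/2$, while $T_{f_\pm}(0)=\pm e_1/2$. By Lemma A.3(ii), they are the projection maps for $Q_\pm=(T_{f_\pm})_\#P$.

Their squared $L^2(P)$ distance is $2a$. The laws $Q_\pm$ have masses $\frac12\pm a$ on the same two atoms, so $m\,\mathrm{KL}(Q_+\|Q_-)\le4ma^2/(\frac14-a^2)<1/2$. Le Cam's two-point bound gives a risk $\gtrsim a$.

*The lower bound $m^{-2/d}$.* Let $P$ be uniform on $2m$ points $c_i\in\Omega$ at pairwise distances at least $\eta\asymp m^{-1/d}$, with $\eta\le1$. For $\omega\in\{\pm1\}^{2m}$, put
$$
y_i=\frac{c_i}2+\frac{\omega_i\eta}{12}e_1,\qquad \ell_i(y)=\frac{\|y_i\|^2}2+\langle c_i-y_i,\,y-y_i\rangle .
$$
For $j\ne i$, we have $\|y_j-y_i\|\ge\eta/3$. Since $c_i-2y_i=-\omega_i\eta e_1/6$,
$$
\ell_j(y_j)-\ell_i(y_j)\ge\frac12\|y_j-y_i\|^2-\frac\eta6\|y_j-y_i\|\ge0 .
$$
Thus $f=\max_i\ell_i$ satisfies $c_i-y_i\in\partial f(y_i)$, which means $T_f(c_i)=y_i$. By Lemma A.3(ii), $T_f$ is the projection map when $Q$ is uniform on the $y_i$.

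Draw $\omega$ uniformly. The target sample misses at least $m$ of the $2m$ atoms, and the signs of those atoms remain uniform given the data. At each missed atom, any estimator has conditional mean squared error at least $(\eta/12)^2$. Its risk is therefore at least $\eta^2/288\gtrsim m^{-2/d}$. ∎
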